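\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,algorithmic}
\usepackage{fullpage}
\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}
\DeclareMathOperator{\RN}{RN}

\title{\bf On the relative error of the naive power algorithm: a short proof of the Graillat--Lefèvre--Muller theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $x^n$ be computed by repeated multiplication by $x$ in binary, precision-$p$ floating-point arithmetic, with rounding to nearest and without underflow or overflow, and let $u=2^{-p}$. We give a one-page proof that the relative error is at most $(n-1)u$ when $n(n-1)u\le\sqrt2-1$. This contains the theorem of Graillat, Lefèvre and Muller, with the constant they state. A refinement of the argument gives the same bound when $(n-1)u\le 1/16$.
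\end{abstract}

\textbf{Keywords:} floating-point arithmetic, rounding error analysis, integer powers \\

\textbf{AMS Subject Classifications:} 65G50, 65Y04

\section{Introduction}

\subsection{Floating-point arithmetic and rounding to nearest}

Classical rounding error bounds consist of a term that is linear in the rounding unit, followed by terms of higher order. For several basic algorithms the linear term alone is a valid bound. This note gives a short explanation of that fact for integer powers.

We work in radix $2$ and precision $p\ge2$, and we set $u=2^{-p}$. The floating-point (FP) numbers are the numbers $X\cdot2^e$ with $X,e\in\mathbb{Z}$ and $|X|<2^p$. The exponent is unbounded, so our error bounds apply to actual formats as long as nothing underflows or overflows. We write $\RN$ for rounding to nearest, with ties either to even or away from zero. The following facts are immediate from these definitions.
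\begin{itemize}
\item The function $\RN$ is nondecreasing, fixes the FP numbers, and commutes with multiplication by $\pm2^e$.
\item The FP numbers in $[1/2,1]$ are the multiples of $u$ in that interval, and those in $[1,2]$ are the multiples of $2u$.
\item We have $|\RN(t)-t|\le u\cdot|t|$ for all $t$, and $|\RN(t)-t|\le u$ for $0<t\le2$.
\end{itemize}

\subsection{Known bounds for powers and products}

Given an FP number $x$ and an integer $n\ge1$, consider the following algorithm.

\begin{samepage}
\begin{algorithm}[naive computation of $x^n$]~\\[-0.5cm]
\label{alg:power}
\begin{algorithmic}[0]
\STATE{$\widehat{x}_1\gets x$}
\FOR{$k=2$ to $n$}
\STATE{$\widehat{x}_k\gets\RN(x\cdot\widehat{x}_{k-1})$}
\ENDFOR
\RETURN{$\widehat{x}_n$}
\end{algorithmic}
\end{algorithm}
\end{samepage}

The standard analysis~\cite{Higham} bounds its relative error by $(1+u)^{n-1}-1$. After Rump~\cite{Rump} and Jeannerod and Rump~\cite{JR} had removed the higher-order terms from the bounds for sums and inner products, Graillat, Lefèvre and Muller~\cite{GLM} did so for powers. Their Theorem~2 states that
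\begin{equation}
\label{eq:bound}
|\widehat{x}_n-x^n|\le(n-1)\cdot u\cdot|x|^n
\end{equation}
if $p\ge5$ and $n\le\sqrt{2^{1/2}-1}\cdot2^{p/2}$. The proof given there covers the smaller range $n\le\sqrt{2^{1/3}-1}\cdot2^{p/2}$. It looks for one favorable multiplication, whose exact result is rounded downwards or has a significand of at least $1+n^2u$. Finding that multiplication takes a study of $\RN(x^2)$ for $x$ near $1$ and several nested cases on the size of $x^2$. Showing that it suffices takes a polynomial inequality whose thirteen terms are bounded separately.

Rump, Bünger and Jeannerod~\cite{RBJ} later obtained a more general result. In radix $2$, it bounds by $(n-1)u$ the relative error of any product of $n$ FP numbers, evaluated in any order, provided that $n-1<u^{-1/2}$.\footnote{The result and the method of~\cite{RBJ} are recalled from memory. None of our proofs depends on them.} This implies the statement of~\cite{GLM}. That proof also isolates one favorable multiplication, which it has to locate in an arbitrary evaluation tree.

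\subsection{The results of this note}

We will prove

\begin{theorem}
\label{thm:main}
Let $x$ be an FP number and $n\ge1$. If
\[
n(n-1)\cdot u\le\sqrt2-1,
\]
and in particular if $n\le\sqrt{2^{1/2}-1}\cdot2^{p/2}$, then the result of Algorithm~\ref{alg:power} satisfies~\eqref{eq:bound}.
\end{theorem}

We keep two observations from~\cite{GLM}: only the upper bound on $\widehat{x}_n$ needs work, and a larger significand gives a smaller bound on the relative rounding error. The new step is to add up these gains over all the multiplications. Either some computed significand exceeds $\sqrt2$, or the computed significands are \emph{all different}, and in both cases their sum is large enough. There is then no multiplication to locate, no rounding direction to determine, and no polynomial to expand.

Section~\ref{sec:prelim} contains two lemmas, from which Theorem~\ref{thm:main} is deduced in Section~\ref{sec:proof}. The later sections are not needed for that proof. Section~\ref{sec:range} extends~\eqref{eq:bound} to $n-1\le2^{p-4}$, and Section~\ref{sec:products} comments on general products.

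\section{Preliminary results}
\label{sec:prelim}

If $n=1$, or if $|x|$ is zero or a power of $2$, no error occurs. Multiplying $x$ by $\pm2^e$ does not change the relative error. From now on we therefore assume
\[
n\ge2,\qquad 1/\sqrt2<x<\sqrt2,\qquad x\ne1,
\]
so that $|x-1|\ge u$. Let $m=n-1$ be the number of multiplications.

\begin{remark}
\label{rem:lower}
By Bernoulli's inequality, $\widehat{x}_n\ge(1-u)^m x^n\ge(1-mu)\,x^n$.
\end{remark}

Write
\[
\widehat{x}_k=2^{e_k}s_k,\qquad e_k\in\mathbb{Z},\qquad 1<s_k\le2.
\]
Thus $s_k$ is the significand of $\widehat{x}_k$, except that a power of $2$ is given the significand $2$ instead of $1$. Each $s_k-1$ is a positive multiple of $2u$. Define
\[
S=\sum_{k=2}^n(s_k-1).
\]

\begin{lemma}
\label{lem:sum}
If $S\ge m(m+1)\,u$, then~\eqref{eq:bound} holds.
\end{lemma}

\begin{proof}
Let $w_k=s_k-u\in(1,2)$. Then $2^{e_k}w_k$ is the midpoint between $\widehat{x}_k$ and the preceding FP number. Since $x\widehat{x}_{k-1}$ rounds to $\widehat{x}_k$, it is at least $2^{e_k}w_k$. Hence
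\[
\ln\frac{\widehat{x}_k}{x\widehat{x}_{k-1}}
\le\ln\left(1+\frac{u}{w_k}\right)
\le\frac{u}{w_k}
=u-\frac{u}{w_k}(w_k-1)
\le u-\frac u2(w_k-1).
\]
Add these inequalities for $k=2,\ldots,n$. As $\sum_k(w_k-1)=S-mu\ge m^2u$, we get
\[
\ln\frac{\widehat{x}_n}{x^n}\le mu-\frac{(mu)^2}{2}\le\ln(1+mu).
\]
Together with Remark~\ref{rem:lower}, this is~\eqref{eq:bound}.
\end{proof}

\begin{lemma}
\label{lem:monotone}
If $s_k$ and $s_{k+1}$ are both less than $\sqrt2$, then $s_{k+1}-s_k$ is nonzero and has the sign of $x-1$.
\end{lemma}

\begin{proof}
Let $y=\RN(xs_k)$. From $x<xs_k<2$ we get $1/\sqrt2<x\le y\le2$. The quotient $s_{k+1}/y$ is a power of $2$, and since $1<s_{k+1}<\sqrt2$, it lies strictly between $1/2$ and $2$. Hence $s_{k+1}=y$, and
\begin{equation}
\label{eq:step}
\bigl|(s_{k+1}-s_k)-(x-1)s_k\bigr|=|\RN(xs_k)-xs_k|\le u.
\end{equation}
The claim follows, because $|x-1|\cdot s_k>u$.
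\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We check the hypothesis of Lemma~\ref{lem:sum}.
\begin{itemize}
\item If one of $s_2,\ldots,s_n$ is at least $\sqrt2$, then $S\ge\sqrt2-1\ge m(m+1)\,u$.
\item Otherwise, by Lemma~\ref{lem:monotone}, the sequence $s_2,\ldots,s_n$ is strictly monotone. The $m$ terms of $S$ are then distinct positive multiples of $2u$, so that
\[
S\ge2u\cdot(1+2+\cdots+m)=m(m+1)\,u.
\]
\end{itemize}
This proves Theorem~\ref{thm:main}. \qed

\section{How large can $n$ be?}
\label{sec:range}

The condition on $n$ was used only in the first case above, where we kept a single term of $S$. Keeping all the terms gives a range of order $1/u$. We know of no earlier proof of~\eqref{eq:bound}, for general $p$, beyond a range of order $u^{-1/2}$.

\begin{theorem}
\label{thm:long}
Let $x$ be an FP number and $n\ge1$. If $n-1\le2^{p-4}$, then the result of Algorithm~\ref{alg:power} satisfies~\eqref{eq:bound}.
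\end{theorem}

\begin{proof}
We keep the conventions of Section~\ref{sec:prelim}. Call $s_k$ \emph{large} if $s_k>\sqrt2$. Split $s_2,\ldots,s_n$ into blocks of consecutive terms, by cutting just after each large term if $x>1$, and just before each large term if $x<1$. At most one block has no large term.

Let $s_k$ and $s_{k+1}$ belong to the same block. If $x>1$, then $s_k<\sqrt2$, so $s_k<xs_k<2$ and $\RN(xs_k)\in(1,2]$. If $x<1$, then $xs_k<2$ and $s_{k+1}<\sqrt2$, so the proof of Lemma~\ref{lem:monotone} applies unchanged. In both cases $s_{k+1}=\RN(xs_k)$ and~\eqref{eq:step} holds. Each block is therefore strictly monotone. Moreover, with $d=|x-1|$, the gap $g=|s_{k+1}-s_k|$ satisfies $d-u<g\le2d+u$. Since $d$ is a multiple of $u$ and $g$ is a multiple of $2u$, this gives
\[
d\le g\le2d.
\]

Let $b_1<\cdots<b_\ell$ be the values of $s_k-1$ in a block that has a large term. We have $b_i\ge(i-1)d$ and $b_{\ell+1-i}\ge b_\ell-2(i-1)d$, hence
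\[
2b_i+b_{\ell+1-i}\ge b_\ell>\sqrt2-1>3/8.
\]
Summing over $i$ shows that the mean of the $b_i$ exceeds $1/8$, which is at least $2mu$.

Finally, let $r$ be the length of the block with no large term, or $r=0$ if there is none. Its terms are distinct, so it contributes at least $r(r+1)u$ to $S$. Therefore
\[
S/u\ge r(r+1)+2m(m-r)=m(m+1)+(m-r)(m-r-1)\ge m(m+1),
\]
and Lemma~\ref{lem:sum} applies.
\end{proof}

For $p=24$, for instance, the proof in~\cite{GLM} covers $n\le2088$, Theorem~\ref{thm:main} covers $n\le2636$, and Theorem~\ref{thm:long} covers $n\le1048577$. With an unbounded exponent range, the order $1/u$ cannot be improved.

\begin{property}
\label{prop:fail}
For infinitely many $p$, there is an FP number $x$ for which~\eqref{eq:bound} fails when $n-1=2^{p+4}$.
\end{property}

\begin{proof}
Let $x$ be the largest FP number below $\sqrt2$. As $\sqrt2$ is irrational, its binary expansion contains the pattern $01$ infinitely often. Hence $u/2<\sqrt2-x<u$ for infinitely many $p\ge7$. For such a $p$, let $s=1+8u$. Then
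\[
xs>x+11u
\qquad\text{and}\qquad
x(x+12u)>2+(10\sqrt2-12u)u>2+14u.
\]
It follows that $\RN(xs)\ge x+12u$ and $\RN(x\RN(xs))\ge2+16u=2s$. Since $x\ge s$, induction gives $\widehat{x}_{2k+1}\ge2^ks$ for all $k\ge0$. On the other hand, $x^2<2-u\le2\exp(-u/2)$. Taking $k=8/u$ and $n=2k+1$, we obtain
\[
\frac{\widehat{x}_n}{x^n}>\frac{\exp(4)}{\sqrt2}>17=1+(n-1)u.\qedhere
\]
\end{proof}

\section{What carries over to general products?}
\label{sec:products}

Remark~\ref{rem:lower} and Lemma~\ref{lem:sum} use only that the computed result divided by the exact one is a product of $n-1$ factors $\RN(t)/t$. They therefore apply to any product of $n$ positive FP numbers, evaluated in any order. In particular, the relative error is at most $(n-1)u$ whenever the $n-1$ rounded products have pairwise distinct significands. Lemma~\ref{lem:monotone}, however, needs the multiplier to stay on the same side of $1$, so our argument does not recover the general theorem of~\cite{RBJ}.

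\section{Conclusion}

For $n(n-1)u\le\sqrt2-1$, the bound $(n-1)u$ for the naive binary power algorithm follows from two facts. It holds as soon as the computed significands have mean at least $1+nu$, and these significands are strictly monotone while they stay below $\sqrt2$. Applied block by block, the same ideas prove the bound for $n-1\le2^{p-4}$, barring underflow and overflow.

\begin{thebibliography}{9}

\bibitem{GLM}
S.~Graillat, V.~Lefèvre, and J.-M. Muller.
\newblock On the maximum relative error when computing $x^n$ in floating-point arithmetic.
\newblock arXiv:1402.2991, 2014.

\bibitem{Higham}
N.~J. Higham.
\newblock {\em Accuracy and Stability of Numerical Algorithms}.
\newblock SIAM, Philadelphia, 2nd edition, 2002.

\bibitem{JR}
C.-P. Jeannerod and S.~M. Rump.
\newblock Improved error bounds for inner products in floating-point arithmetic.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 34(2):338--344, 2013.

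\bibitem{Rump}
S.~M. Rump.
\newblock Error estimation of floating-point summation and dot product.
\newblock {\em BIT}, 52(1):201--220, 2012.

\bibitem{RBJ}
S.~M. Rump, F.~Bünger, and C.-P. Jeannerod.
\newblock Improved error bounds for floating-point products and Horner's scheme.
\newblock {\em BIT}, 56(1):293--307, 2016.

\end{thebibliography}

\end{document}
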